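# Tuning Plug-and-Play ADMM with Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The image returned by plug-and-play ADMM (PnP-ADMM) changes with the penalty parameter and with the strength of the denoiser, so the algorithm is usually rerun over a grid of parameter values. We determine the cost of solving for all values at once, given a convex Lipschitz data-fidelity term and a firmly nonexpansive black-box denoiser. One solution with fixed-point residual $\varepsilon$ takes $O(\varepsilon^{-1})$ denoiser calls. We prove that all penalties together take $\Theta(\varepsilon^{-3/2})$ calls, against $\varepsilon^{-2}$ for grid search. All pairs of a penalty and a denoiser scale take $\varepsilon^{-2}$ calls up to logarithms, against $\varepsilon^{-3}$. The lower bounds hold for every randomized algorithm. If the data term is a general monotone operator, grid search over the penalty is optimal. Finally, an algorithm that reads one data block per iteration computes the equilibria of full-minibatch incremental PnP-ADMM for all penalties in $O(\varepsilon^{-2})$ iterations, the order needed for a single penalty.

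## I. Introduction

Plug-and-play priors (PnP) reconstruct an image by running a splitting algorithm with a denoiser in place of the proximal operator of a regularizer [2]. The result is an equilibrium between the data and the denoiser [3], and convergence to it is well understood for suitably Lipschitz denoisers [1], [4]. In their work on scalable PnP-ADMM, Sun, Wu, Xu, Wohlberg and Kamilov [1, Sec. IV-A] stress a consequence of having no objective function. The penalty $\gamma$, which in classical ADMM affects only speed, now moves the solution, and must be tuned together with the denoiser strength $\sigma$. The cost of PnP is therefore the cost of a family of reconstructions. There are learned and model-based rules for choosing the parameters [6], [7], but to our knowledge the complexity of computing the family has not been determined.

In this work we determine it. Let $K$ be the order of the number of denoiser calls for one reconstruction, and let $M\le K$ be the number of penalties that can be told apart at the target accuracy. Both grow like $1/\varepsilon$. Up to absolute constants, the numbers of denoiser calls are as follows.

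| Parameters | Grid search | This work | Lower bound |
|---|---|---|---|
| $\gamma$ | $KM$ | $K\sqrt M$ | $K\sqrt M$ |
| $\gamma$ and $\sigma$ | $K^2M$ | $KM\log^3(2K)$ | $KM$ |
| $\gamma$, data term without an objective | $KM$ | no gain possible | $KM$ |

Thus $M$ penalties cost as much as $\sqrt M$ reconstructions. On the joint grid, which has about $KM$ points, each reconstruction costs on average a polylogarithmic number of calls, with no strong convexity or contraction assumed. We also give an incremental algorithm whose cost and working memory do not depend on the number of data blocks.

## II. Background

Let $g:\mathbb R^n\to\mathbb R$ be an $L$-Lipschitz convex data-fidelity term, and let $\mathsf D$ be a denoiser whose outputs have norm at most $R$. We control its strength by the denoiser scaling of Xu et al. [5], $\mathsf D_\sigma(v)=\sigma\mathsf D(v/\sigma)$. In Douglas–Rachford form [1], [4], PnP-ADMM is
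$$
v^{k+1}=v^k-\mathsf S_{\gamma,\sigma}v^k,\qquad \mathsf S_{\gamma,\sigma}=\mathsf D_\sigma-\operatorname{prox}_{\gamma g}(2\mathsf D_\sigma-\mathsf I),
$$
and the reconstruction is $\mathsf D_\sigma(v^k)$. We write $\mathsf S_\gamma=\mathsf S_{\gamma,1}$.

As in [1], accuracy is measured by the residual: $v$ is an *$\varepsilon$-solution* if $\|\mathsf S_{\gamma,\sigma}v\|\le\varepsilon$. An *$\varepsilon$-sweep* of a parameter set is a finite list of vectors, together with a rule that assigns an $\varepsilon$-solution from the list to every parameter in the set. For penalties in $[0,\Gamma]$, put
$$
K=R/\varepsilon,\qquad M=\Gamma L/\varepsilon .
$$

For one parameter value, the analysis in [1] gives an $\varepsilon$-solution in $O(K^2)$ iterations. This improves to $O(K)$ with the Halpern iteration [8], [9] for a firmly nonexpansive operator $\mathsf F$,
$$
u^0=\bar v,\qquad u^{k+1}=\frac{1}{k+2}\,\bar v+\frac{k+1}{k+2}\,(u^k-2\mathsf Fu^k),\tag{1}
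$$
whose rate is optimal for fixed-point problems [10]. A grid needs $O(M)$ values of $\gamma$ and $O(K)$ values of $\sigma\in[1,2]$ (Lemma 3). This gives the grid-search column of the table.

For convex regularization, approximate paths were studied in [11]–[13]. These works bound the number of grid points needed for a given duality gap, typically by $O(\varepsilon^{-1/2})$. They rely on an objective function for the whole problem and do not give lower bounds on oracle calls. The total work is bounded in [14], [15] for smooth strongly convex problems. Taking one ADMM step per parameter value was proposed in [16], and tracking with time-varying averaged operators was analyzed in [17]. Our lower bounds use a counterpart, for many right-hand sides, of the matrix–vector lower bounds for one linear system in [18], [19].

## III. Sweeping PnP-ADMM

Algorithm 1 solves about $\sqrt M$ checkpoints from scratch. Between checkpoints it runs ordinary PnP-ADMM and raises the penalty at every iteration. It moves slowly where the checkpoints show a large drop in the data misfit.

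> **Algorithm 1: Penalty sweep**
>
> 1. Set $J=\lceil\sqrt M\rceil$ and $H=\Gamma/J$.
> 2. For $j=0,\dots,J+1$, run (1) on $\mathsf S_{jH}$ from $0$ for $\lceil12K\rceil$ evaluations. Let $v_j$ be the last point evaluated and $z_j$ the output of the proximal operator there.
> 3. For $j=0,\dots,J-1$, set
> $$\omega_j=H\big(g(z_j)-g(z_{j+2})\big)+\tfrac54R\varepsilon,\qquad T_j=\lceil32\omega_j/\varepsilon^2+40K\rceil,\qquad h=H/T_j .$$
> Starting from $(v,\gamma)=(v_j,jH)$, repeat $T_j$ times: output $v$ for the interval $[\gamma,\gamma+h]$, then set $v\leftarrow v-\mathsf S_\gamma v$ and $\gamma\leftarrow\gamma+h$.

For two parameters we move the scaling into the data term, as in [5, Prop. 3]. Define
$$
\theta=(\alpha,\beta)=(\gamma/\sigma,\,1/\sigma),\qquad \phi_\beta(z)=\beta g(z/\beta),\qquad \mathsf F_\theta=\mathsf D-\operatorname{prox}_{\alpha\phi_\beta}(2\mathsf D-\mathsf I).
$$
A change of variables in the proximal operator gives
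$$
\mathsf S_{\gamma,\sigma}(\sigma v)=\sigma\,\mathsf F_\theta(v).\tag{2}
$$

Let $\Lambda$ be the uniform grid on $[0,\Gamma]\times[\frac12,1]$ with $m_1=\lceil4M\rceil$ intervals in $\alpha$ and $m_2=\lceil16K\rceil$ intervals in $\beta$. We view it as an electrical network [20]. We keep the edges that have an interior endpoint, with conductance $c_e=m_1/m_2$ in the $\alpha$-direction and $c_e=m_2/m_1$ in the $\beta$-direction. The random walk on $\Lambda$ chooses edges in proportion to their conductances.

> **Algorithm 2: Joint sweep**
>
> 1. On each side of the rectangle, solve one endpoint to residual $\varepsilon/16$ by (1). Traverse the side in $64m_1m_2$ equal steps, with one update $v\leftarrow v-\mathsf F_\theta v$ per step. Store $v$ and $r=\mathsf F_\theta v$ at the boundary nodes.
> 2. Set $\delta=\varepsilon/(16\log_2|\Lambda|)$. Visit the interior nodes $\theta$ in the order given by Lemma 6, and at each one do the following.
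>    - Compute the expectation $(\bar v,\bar r)$ of the pair stored at the first solved node hit by the walk from $\theta$.
>    - Run (1) on $\mathsf F=\mathsf F_\theta-\bar r$ from $\bar v$, up to the first $k$ with $\|\mathsf Fu^k\|\le\delta$.
>    - If $k=0$, take $v=u^0$. Otherwise bisect $[u^{k-1},u^k]$ to find $v$ with $\delta/2\le\|\mathsf Fv\|\le\delta$. Store $v$ and $r=\mathsf F_\theta v$.
> 3. To $(\gamma,\sigma)$ assign $\sigma v$, where $v$ is stored at the node nearest to $(\gamma/\sigma,1/\sigma)$.

For large datasets, let $g=\frac1b\sum_{i=1}^bg_i$, and let $\mathsf S^i_\gamma$ be $\mathsf S_\gamma$ with $g_i$ in place of $g$. The incremental PnP-ADMM (IPA) of [1] applies one $\mathsf S^i_\gamma$ per iteration. With a full minibatch, it seeks a zero of $\bar{\mathsf S}_\gamma=\frac1b\sum_i\mathsf S^i_\gamma$. Algorithm 3 combines IPA with a rising penalty and the recursive estimator of [21], which was applied to cocoercive operators in [22]. Each iteration calls the denoiser once and reads one block.

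> **Algorithm 3: Incremental sweep**
>
> 1. By (1), find $v^0$ such that $\hat r^0=v^0-\mathsf Dv^0$ has norm at most $\varepsilon/4$. Set $T=\lceil40KM\rceil$ and $h=\Gamma/T$.
> 2. For $k=1,\dots,T$, set $v^k=v^{k-1}-\hat r^{k-1}$, draw $i_k$ uniformly and independently, and set
> $$\hat r^k=\hat r^{k-1}+\mathsf S^{i_k}_{kh}v^k-\mathsf S^{i_k}_{(k-1)h}v^{k-1}.$$
> 3. To $\gamma$ assign $v(\gamma)=v^{\lfloor\gamma/h\rfloor}$.

## IV. Theoretical Analysis

We first describe the structure that links different parameter values, and then state the complexity bounds.

### A. Monotonicity in the Parameters

An evaluation of $\mathsf F_\theta$ at $v$ produces
$$
x=\mathsf Dv,\qquad z=\operatorname{prox}_{\alpha\phi_\beta}(2x-v),\qquad r=x-z,\qquad \xi=2x-v-z\in\alpha\,\partial g(z/\beta).
$$
We call $P=(v,\theta,r,p)$ a *state*, where
$$
p=(p_1,p_2)=\Big(-\phi_\beta(z),\ \frac{\alpha\phi_\beta(z)-\langle\xi,z\rangle}{\beta}\Big).
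$$
On the vector space of all such quadruples, define the indefinite quadratic form
$$
\mathcal Q(v,\theta,r,p)=\langle r,v-r\rangle+\langle\theta,p\rangle .
$$

**Proposition 1.** *If $g$ is convex and $\mathsf D$ is firmly nonexpansive, then $\mathcal Q(P-P')\ge0$ for all states $P,P'$.*

For $\theta=\theta'$, this is the firm nonexpansiveness of the residual used in [1]. The general case holds because $\alpha\phi_\beta(z)$ is convex in $(z,\beta)$ and linear in $\alpha$, and saddle functions generate monotone operators [23]. When $\sigma=1$, $p_1$ is minus the data misfit. As the penalty is raised, the residual can then grow only if the misfit falls (Lemma 2), and the total fall is bounded. No objective is needed for the denoiser.

### B. Complexity Analysis

**Assumption 1.** *The function $g$ is convex and $L$-Lipschitz. For Algorithm 3, so is each $g_i$.*

This covers nonsmooth terms such as the $\ell_1$-norm.

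**Assumption 2.** *The denoiser is firmly nonexpansive: $\|\mathsf Dv-\mathsf Dv'\|^2\le\langle\mathsf Dv-\mathsf Dv',v-v'\rangle$ for all $v,v'$.*

Equivalently, $2\mathsf D-\mathsf I$ is nonexpansive [24]. These two assumptions are those of [1].

**Assumption 3.** *We have $\|\mathsf Dv\|\le R$ for all $v$, and $0<\varepsilon\le\Gamma L\le R$.*

A bounded range is the reason given in [1] for assuming bounded iterates. The inequality $\Gamma L\le R$ can be met by enlarging $R$. If $\varepsilon>\Gamma L$, a fixed point of $\mathsf D$ is already an $\varepsilon$-solution for every penalty.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 computes an $\varepsilon$-sweep of $\gamma\in[0,\Gamma]$ with at most $374K\sqrt M$ denoiser calls.*

Only three checkpoints are needed at a time, so the working memory is a constant number of images.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 computes an $\varepsilon$-sweep of $(\gamma,\sigma)\in[0,\Gamma]\times[1,2]$ with $O(KM\log^3(2K))$ denoiser calls.*

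Both algorithms evaluate one proximal operator per denoiser call. In the next theorem, an algorithm knows the data term, may query $\mathsf D$ anywhere, and has unlimited computation and memory.

**Theorem 3.** *There are absolute constants $c,M_0>0$ with the following property. Whenever $M_0\le M\le K$, one can fix a data term and a list of $N$ parameter values in each of three ways:*

- *(a) $g$ is an $L$-Lipschitz $\ell_1$-norm fit to two pixels, $\sigma=1$, and the list has $N\ge c\sqrt M$ penalties in $[0,\Gamma]$;*
- *(b) $g$ is the same, and the list has $N\ge cM$ pairs in $[0,\Gamma]\times[1,2]$;*
- *(c) $\operatorname{prox}_{\gamma g}$ is replaced by $(\mathsf I+\gamma\mathsf B)^{-1}$ for a skew-symmetric matrix with $\|\mathsf B\|=L/R$, $\sigma=1$, and the list has $N\ge cM$ penalties in $[0,\Gamma]$.*

*In each case, let $n$ exceed a fixed polynomial in $K$, and take any randomized algorithm that makes at most $NK/512$ denoiser calls. There is a denoiser satisfying Assumptions 2 and 3 on which, with probability at least $0.9$, the algorithm returns $\varepsilon$-solutions for at most half of the list.*

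So Theorem 1 is optimal up to a constant, and Theorem 2 is optimal up to its logarithmic factor. Asking only for the best parameter under a black-box quality score does not lower the cost in (a); see Appendix C-3.

In (c), the operator $\mathsf D^{-1}-\mathsf I+\gamma\mathsf B$ is maximally monotone with bounded domain, so it has a zero [24]. Since $\|\mathsf Bz\|\le2L$ for $\|z\|\le2R$, grid search still costs $O(KM)$, and it is therefore optimal. The gain in Theorem 1 depends on the data term having an objective function.

**Theorem 4.** *Under Assumptions 1–3, Algorithm 3 makes $O(KM)$ denoiser calls and block reads, and*
$$
\mathbb E\,\|\bar{\mathsf S}_\gamma v(\gamma)\|^2\le\varepsilon^2\qquad\text{for every }\gamma\in[0,\Gamma].
$$

For $\mathsf D=0$ and $g_i(x)=\pm Lx_1$, solving the single problem $\gamma=\Gamma$ means estimating the bias of a coin to accuracy $1/M$. This takes $\Omega(M^2)$ block reads when $b$ is large. Hence, when $R$ and $\Gamma L$ are comparable, the entire incremental sweep costs the same order as one solution. Appendix D relates $\bar{\mathsf S}_\gamma$ to $\mathsf S_\gamma$.

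## V. Conclusion

Computing the PnP-ADMM solutions for all penalties takes $\Theta(\varepsilon^{-3/2})$ denoiser calls. Adding the denoiser scale raises the exponent only to $2$. Both improvements over grid search come from monotonicity of the residual jointly in the image and the parameters.

These are worst-case results, and we report no experiments. The joint sweep leaves a logarithmic gap, stores every node, and uses interpolation weights whose computation is not counted. It concerns the scaling of one denoiser, and does not cover separately trained networks.

## Appendix

Appendices A–D prove Theorems 1–4 in order. We assume $g(0)=0$, since adding a constant to $g$ changes no proximal operator. Every state satisfies $v-r=x-\xi$ and $z=x-r$, so
$$
\|v-r\|\le R+\alpha L,\qquad \|z\|\le R+\|r\|.\tag{3}
$$
By (3) and Brouwer's theorem applied to $\mathsf I-\mathsf F_\theta$, the operator $\mathsf F_\theta$ has a zero of norm at most $R+\alpha L$.

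### A. Analysis of the Penalty Sweep

#### 1) Proof of Theorem 1

Here $\beta=1$, and we write $p=-g(z)$ for the first component of $p$. Let $r_j$ and $p_j$ be the values at checkpoint $j$. Since $jH\le2\Gamma$, the operator $\mathsf S_{jH}$ has a zero of norm at most $3R$. Lemma 1 gives $\|r_j\|\le\varepsilon/4$.

Fix $j<J$, and take any state with $\gamma\in[jH,(j+1)H]$. Comparing it with checkpoint $j+2$ by Proposition 1 and (3), we get
$$
\big((j+2)H-\gamma\big)(p-p_{j+2})\le5R\,(\|r\|+\varepsilon/4).
$$
For checkpoint $j$ itself, this shows that $\omega_j\ge0$. In general $(j+2)H-\gamma\ge H$ and the right side is nonnegative, so
$$
H(p-p_j)\le\omega_j+5R\|r\| .
$$
By Lemma 2, every iterate in this interval therefore satisfies
$$
\|r\|^2\le\frac{\varepsilon^2}{16}+\frac{2(\omega_j+5R\|r\|)}{T_j}\le\frac{\varepsilon^2}{8}+\frac{\varepsilon}{4}\|r\| ,
$$
which gives $\|r\|\le\varepsilon/2$. By Lemma 3, changing $\gamma$ by at most $h$ adds at most $hL\le\Gamma L/(40K)\le\varepsilon/40$. The output is thus an $\varepsilon$-sweep.

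To count calls, note that $|p_j|\le5LR/4$, that $HL=\varepsilon M/J$, and that $\sqrt M\le J\le2\sqrt M$. Hence
$$
\sum_{j<J}\omega_j=H(p_{J+1}+p_J-p_1-p_0)+\tfrac54JR\varepsilon\le R\varepsilon\Big(\frac{5M}{J}+\frac{5J}{4}\Big)\le7.5\,R\varepsilon\sqrt M .
$$
It follows that $\sum_jT_j\le240K\sqrt M+41KJ\le322K\sqrt M$. The checkpoints cost at most $13K(J+2)\le52K\sqrt M$. ∎

#### 2) Supporting Results

*Proof of Proposition 1.* Let $\Delta$ denote the difference between the two states. From $r=(v-x)+\xi$ and $v-r=x-\xi$, we obtain
$$
\langle\Delta r,\Delta(v-r)\rangle=\langle\Delta(v-x),\Delta x\rangle+\langle\Delta\xi,\Delta z\rangle\ge\langle\Delta\xi,\Delta z\rangle,
$$
where the inequality is firm nonexpansiveness of $\mathsf D$. Next, multiply the subgradient inequality
$$
\alpha g(z'/\beta')\ge\alpha g(z/\beta)+\langle\xi,z'/\beta'-z/\beta\rangle
$$
by $\beta'$ and rearrange. This gives
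$$
\alpha(p_1-p_1')+\langle\xi,z-z'\rangle+p_2(\beta-\beta')\ge0 .
$$
Adding the same inequality with the states exchanged yields $\langle\Delta\xi,\Delta z\rangle+\langle\Delta\theta,\Delta p\rangle\ge0$. ∎

At the iterates themselves, the next lemma is the standard analysis of (1); see [9], [10]. We also need it between iterates.

**Lemma 1.** *Let $\mathsf F$ be firmly nonexpansive and let $u^k$ follow (1). Every $u\in[u^k,u^{k+1}]$ satisfies*
$$
\langle\mathsf Fu,u-\bar v\rangle\le-k\|\mathsf Fu\|^2 .
$$
*If $\mathsf Fv^*=0$, then $\|\mathsf Fu^k\|\le\|\bar v-v^*\|/(k+1)$.*

*Proof.* Translate so that $\bar v=0$. Suppose that the inequality holds at $u^k$, as it does for $k=0$. Put $s=\mathsf Fu^k$. The other points of the segment are
$$
u=(1-\lambda)u^k-2(k+1)\lambda s,\qquad 0<\lambda\le\tfrac1{k+2}.
$$
Put $s'=\mathsf Fu$ and $\mu=1-(k+2)\lambda\ge0$. We have
$$
u-u^k=-\lambda\big(u^k+2(k+1)s\big)=-\tfrac{\lambda}{1-\lambda}\big(u+2(k+1)s\big).
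$$
In $\|s'-s\|^2\le\langle s'-s,u-u^k\rangle$, use the first expression against $s$ and the second against $s'$. With the induction hypothesis, this gives
$$
\tfrac{\lambda}{1-\lambda}\langle s',u\rangle\le-\mu\|s\|^2+\tfrac{2\mu}{1-\lambda}\langle s',s\rangle-\|s'\|^2\le\Big(\tfrac{\mu}{(1-\lambda)^2}-1\Big)\|s'\|^2 .
$$
Hence $\langle s',u\rangle\le-\frac{k+\lambda}{1-\lambda}\|s'\|^2$. The fraction is at least $k$, and it equals $k+1$ at $u=u^{k+1}$. This completes the induction.

For the last claim, combine $\|s\|^2\le\langle s,u^k-v^*\rangle$ with the inequality at $u^k$ to get $(k+1)\|s\|^2\le\|s\|\|v^*\|$. ∎

**Lemma 2.** *If a sequence of states satisfies $v^{k+1}=v^k-r^k$ and $\theta^{k+1}=\theta^k+h$ for a fixed $h\in\mathbb R^2$, then*
$$
\|r^k\|^2\le\|r^0\|^2+2\langle h,p^k-p^0\rangle .
$$

*Proof.* With $d=r^{k+1}-r^k$, Proposition 1 reads $\langle d,r^k\rangle+\|d\|^2\le\langle h,p^{k+1}-p^k\rangle$. Therefore
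$$
\|r^{k+1}\|^2+\|d\|^2\le\|r^k\|^2+2\langle h,p^{k+1}-p^k\rangle .
$$
Summing over the iterations proves the claim. ∎

**Lemma 3.** *For a state with $\beta\ge\frac12$ and any other parameter $\theta'$,*
$$
\|\mathsf F_{\theta'}v-\mathsf F_\theta v\|\le L|\alpha'-\alpha|+4\|z\|\,|\beta'-\beta| .
$$

*Proof.* Write $\xi=\alpha u$ with $u\in\partial g(z/\beta)$, and put $\tilde z=\beta'z/\beta$. The nonexpansive map $\operatorname{prox}_{\alpha'\phi_{\beta'}}$ sends $\tilde z+\alpha'u$ to $\tilde z$. Its value $z'$ at $2x-v=z+\alpha u$ therefore satisfies $\|z'-z\|\le2\|\tilde z-z\|+L|\alpha'-\alpha|$. Finally, $\|\tilde z-z\|\le2\|z\||\beta'-\beta|$. ∎

### B. Analysis of the Joint Sweep

For scalar or vector functions on $\Lambda$, let
$$
\mathcal A(f,f')=\sum_ec_e\langle\nabla_ef,\nabla_ef'\rangle,
$$
where $\nabla_e$ is the difference along the edge $e$. Let $\Sigma$ be a set of solved nodes that contains the boundary, with a state $P_j$ at each $j\in\Sigma$. Let $\eta_j(i)$ be the probability that the walk from $i$ first meets $\Sigma$ at $j$. Define
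$$
\bar P=\sum_{j\in\Sigma}\eta_jP_j,\qquad \mathcal E(\Sigma)=\sum_ec_e\,\mathcal Q(\nabla_e\bar P).
$$
The function $\bar P$ is the unique extension of the states that is harmonic off $\Sigma$. The coordinates $\alpha$ and $\beta$ are harmonic at every interior node, so the $\theta$-component of $\bar P(i)$ is the parameter of node $i$. The proof charges every Halpern step to a decrease of $\mathcal E$.

#### 1) Proof of Theorem 2

*Boundary.* On the rectangle,
$$
|p_1|\le L\|z\|,\qquad |p_2|\le4\Gamma L\|z\|.\tag{4}
$$
Each side is traversed in $T=64m_1m_2\ge4096KM$ steps, and $|\langle h,p\rangle|\le2\Gamma L\|z\|/T$. Lemma 2 and (3) give
$$
\|r\|^2\le\frac{\varepsilon^2}{256}+\frac{4\Gamma L\,(3R+\|r\|)}{T},
$$
so $\|r\|\le\varepsilon/8$ on the boundary. This stage costs $O(KM)$ calls.

*Initial energy.* When only the boundary is solved, the energy is
$$
\mathcal E_0=\mathcal A(\bar r,\bar v-\bar r)+\mathcal A(\theta,\bar p).
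$$
By Cauchy–Schwarz, Lemma 5(b) and (3), the first term is at most $20m_1(\varepsilon/8)(2R)\le25R\Gamma L$. The second term telescopes along grid lines. By (4) and $\|z\|\le2R$, it is at most $\Gamma\cdot4LR+\frac12\cdot16\Gamma LR$. Hence
$$
\mathcal E_0\le37R\Gamma L=37KM\varepsilon^2 .
$$

*Interior cost.* Consider the step at node $i$. Let $P$ be the state at a point $u\in[u^k,u^{k+1}]$. Since $P$ and $\bar P(i)$ have the same $\theta$-component, Lemma 1 gives
$$
\mathcal Q(P-\bar P(i))=\langle\mathsf Fu,u-\bar v\rangle-\|\mathsf Fu\|^2\le-(k+1)\|\mathsf Fu\|^2 .
$$
By Lemmas 4 and 5(a), storing $P$ would lower the energy by at least $(k+1)\|\mathsf Fu\|^2/\tau$, where $\tau=\frac\pi2(1+\ln m_1)$.

The energy thus never increases. It stays nonnegative whichever state is stored, so $(k+1)\|\mathsf Fu^k\|^2\le\tau\mathcal E_0$. Consequently the Halpern loop stops, say at index $k_i$. The state actually stored lowers the energy by at least $k_i\delta^2/(4\tau)$. Summing over the nodes,
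$$
\sum_ik_i\le\frac{4\tau\mathcal E_0}{\delta^2}=O\big(KM\log^3(2K)\big).
$$

The bisection keeps one endpoint with $\|\mathsf Fu\|>\delta$ and one with $\|\mathsf Fu\|\le\delta$. Since $\mathsf F$ is nonexpansive, the latter is acceptable once the segment has length at most $\delta/2$. By (3), the initial length is at most $4R+2\sqrt{\tau\mathcal E_0}$. The bisection therefore takes $O(\log(2K))$ calls at each of the $O(KM)$ nodes.

*Accuracy.* Each stored residual satisfies $\|r\|\le\|\bar r\|+\delta$. With the depth $d(i)$ of Lemma 6, induction gives $\|r\|\le\varepsilon/8+\delta\,d(i)\le\varepsilon/4$ at node $i$. By Lemma 3, rounding a parameter to the nearest node adds at most
$$
\frac{\Gamma L}{2m_1}+\frac{8R}{4m_2}\le\frac\varepsilon4 .
$$
Since $\sigma\le2$, identity (2) completes the proof. ∎

#### 2) Supporting Results

**Lemma 4.** *We have $\mathcal E(\Sigma)\ge0$. If a state $P$ is stored at $i\notin\Sigma$, then*
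$$
\mathcal E(\Sigma\cup\{i\})=\mathcal E(\Sigma)+\mathcal A(\eta,\eta)\,\mathcal Q(P-\bar P(i)),
$$
*where $\eta$ equals $1$ at $i$, vanishes on $\Sigma$, and is harmonic elsewhere.*

*Proof.* A function harmonic off $\Sigma$ is $\mathcal A$-orthogonal to every function that vanishes on $\Sigma$. For distinct $j,l\in\Sigma$, it follows that
$$
\mathcal A(\eta_j,\eta_l)=\mathcal A(\eta_j,\mathbf 1_{\{l\}})\le0,
$$
because $\eta_j\ge0$ and $\eta_j(l)=0$. The rows of this matrix sum to zero, because $\sum_l\eta_l=1$. Expanding the quadratic form and using Proposition 1, we get
$$
\mathcal E(\Sigma)=-\sum_{j<l}\mathcal A(\eta_j,\eta_l)\,\mathcal Q(P_j-P_l)\ge0 .
$$
The new extension is $\bar P+\eta\,(P-\bar P(i))$. The cross term in its energy vanishes by the same orthogonality. ∎

**Lemma 5.** *(a) If a scalar function $f$ vanishes on the boundary, then $f(i)^2\le\tau\mathcal A(f,f)$ at every node.*

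*(b) If $f$ is harmonic in the interior and $\|f\|\le1$ on the boundary, then $\mathcal A(f,f)\le20m_1$.*

*Proof.* (a) With zero boundary values, $\mathcal A$ has an orthonormal eigenbasis of products of sines, indexed by $1\le j<m_1$ and $1\le k<m_2$. Their entries have square at most $4/(m_1m_2)$. The eigenvalues are
$$
\frac{4m_1}{m_2}\sin^2\frac{\pi j}{2m_1}+\frac{4m_2}{m_1}\sin^2\frac{\pi k}{2m_2}\ \ge\ \frac{4(j^2+k^2)}{m_1m_2}.
$$
By Cauchy–Schwarz, $f(i)^2\le\mathcal A(f,f)\sum_{j,k}(j^2+k^2)^{-1}$. The sum is at most $\sum_{j<m_1}\pi/(2j)\le\tau$.

(b) The harmonic extension minimizes $\mathcal A$, so it suffices to exhibit one extension with this bound. Let $s=\lceil m_2/m_1\rceil$, so that $s\le2m_2/m_1\le m_2/2$. On each interior grid line in the $\beta$-direction, let the function fall linearly from its two boundary values to zero in $s$ steps, and vanish in between.

The $\beta$-edges contribute at most $2m_1s\,(m_2/m_1)s^{-2}\le2m_1$. The $\alpha$-edges in the two layers of width $s$ contribute at most $2sm_1\cdot4m_1/m_2\le16m_1$. The remaining $\alpha$-edges contribute only if they touch the boundary, and their total is at most $2m_1$. ∎

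Given an order of the interior nodes, define the *depth* by $d=0$ on the boundary and $d(i)=1+\sum_j\eta_j(i)\,d(j)$ in the interior. Here the weights $\eta_j$ are those in force when $i$ is visited. We find a good order by choosing it at random, as is done for Laplacian elimination in [25].

**Lemma 6.** *There is an order, depending only on $\Lambda$, with $\max_id(i)\le2\log_2|\Lambda|$.*

*Proof.* Run the walk from $i$ until it hits the boundary. Let $Z$ count the interior nodes on its path, including $i$, that precede in the order all nodes visited before them. By the strong Markov property, $d(i)$ is the expectation of $Z$.

Now fix a path with $q$ distinct interior nodes, and draw the order uniformly. The $l$-th distinct node precedes all earlier ones with probability $1/l$, and these events are independent. Hence
$$
\mathbb E\,2^Z=\prod_{l\le q}(1+1/l)=q+1\le|\Lambda| .
$$
Averaging over paths and using Jensen's inequality gives $\mathbb E\sum_i2^{d(i)}\le|\Lambda|^2$. Some order therefore satisfies $2^{d(i)}\le|\Lambda|^2$ for all $i$. ∎

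### C. Lower Bounds

We split the image as $v=(t,w)$, with $w\in\mathbb R^m$. The data term acts only on $t$. Changing the parameters moves $t$, and the denoiser uses $t$ to select one of $N$ right-hand sides of a hidden linear system in $w$.

#### 1) Proof of Theorem 3

*Step 1: the visible coordinates.* Let $\mathsf G_j$ be the data resolvent on $t$ for the $j$-th parameter value. In (a) and (b) we use the variables of (2), so that $\mathsf G_j=\operatorname{prox}_{\alpha_j\phi_{\beta_j}}$. Since $\sigma\ge1$, an $\varepsilon$-solution rescales to a point with $\|\mathsf F_\theta v\|\le\varepsilon$.

We construct a map $\mathsf C_0=2\mathsf D_0-\mathsf I$ with Lipschitz constant $\kappa<1$, and fixed points $t_j$ of $(2\mathsf G_j-\mathsf I)\mathsf C_0$, such that
$$
\|t_j\|\le\frac R8,\qquad\|\mathsf C_0(0)\|\le\frac R4,\qquad(1-\kappa^2)\|t_i-t_j\|^2\ge16R\varepsilon\quad(i\ne j).\tag{5}
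$$

For (a) and (b), let $t\in\mathbb R^2$, $\lambda=\Gamma L/R\le1$, and
$$
\mathsf D_0t=\frac{t}{1+\lambda},\qquad g(x)=\frac L{16}\Big(\Big|x_1-\frac R8\Big|+\Big|x_2-\frac R{32}\Big|\Big).
$$
Restrict $\theta$ to $[\Gamma/2,3\Gamma/4]\times[3/4,1]$, so that $\gamma\le\Gamma$ and $\sigma\in[1,2]$. The fixed point is $t=(1+\lambda)x$, where $-\lambda x\in\alpha\,\partial\phi_\beta(x)$. This inclusion is solved by
$$
x=\Big(\frac{R\alpha}{16\Gamma},\ \frac{R\beta}{32}\Big).
$$
The first two conditions in (5) hold. Since $\kappa=(1-\lambda)/(1+\lambda)$, we have $(1-\kappa^2)\|\Delta t\|^2=4\lambda\|\Delta x\|^2$. The third condition therefore says that $\|\Delta x\|\ge2R/\sqrt M$. The points $x$ fill a rectangle with sides $R/64$ and $R/128$. A lattice of this spacing gives at least $cM$ parameter values, and at least $c\sqrt M$ on the side $\beta=1$.

For (c), let $N=\lfloor M/23040\rfloor$ and $t\in\mathbb C^N=\mathbb R^{2N}$. Let $\mathsf B$ multiply $t$ by $\mathrm iL/R$ and vanish on $w$. Put $\gamma_j=j\Gamma/N$, $\lambda=\Gamma L/(NR)$, and
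$$
\mathsf D_0=(\mathsf I+\mathsf A)^{-1},\qquad(\mathsf Ax)_l=\lambda\big((1-\mathrm il)x_l-R/24\big),\qquad l=1,\dots,N.
$$
The equation $\mathsf Ax+\gamma_j\mathsf Bx=0$ has the solution
$$
x^j_l=\frac{R/24}{1+\mathrm i(j-l)},\qquad\text{with }\|x^j\|\le R/12 .
$$
Then $t_j=(1-\mathrm ij\lambda)x^j$ and $\mathsf C_0t_j=(1+\mathrm ij\lambda)x^j$. Since $j\lambda\le1$, both have norm at most $R/8$, and hence $\|\mathsf C_0(0)\|\le R/4$. Comparing $j$-th coordinates gives $\|t_i-t_j\|^2\ge\|x^i-x^j\|^2\ge R^2/1152$. Finally,
$$
1-\kappa^2=\min_l\frac{4\lambda}{(1+\lambda)^2+l^2\lambda^2}\ge\frac{4\lambda}5,
$$
and (5) follows from the choice of $N$.

We take $M_0$ large enough that $2\le N\le M$ and $K\ge512$ in all three cases.

*Step 2: the denoiser.* Put
$$
\nu=128/K,\qquad\rho=\sqrt{1-\nu},\qquad a=R\sqrt\nu/8 .
$$
By (5),
$$
(\rho^2-\kappa^2)\|t_i-t_j\|^2\ge16R\varepsilon-\nu R^2/16=4a^2 .
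$$
So $\ell=\sqrt{\rho^2-\kappa^2}$ is positive, and the open balls of radius $a/\ell$ around the $t_j$ are disjoint.

Let $e_1,\dots,e_N$ be coordinate vectors of $\mathbb R^m$, let $E$ be their span, and let $\Pi$ project onto $E^\perp$. The map
$$
f(t)=\sum_j\big(a-\ell\|t-t_j\|\big)_+\,e_j
$$
is $\ell$-Lipschitz and satisfies $f(t_j)=ae_j$. For an orthogonal matrix $O$, define
$$
\mathsf C(t,w)=\big(\mathsf C_0t,\ \rho\,\Pi Ow+f(t)\big).
$$
The two terms of the second component are orthogonal and $\kappa^2+\ell^2=\rho^2$, so $\mathsf C$ is $\rho$-Lipschitz. Also $\|\mathsf C(0)\|\le R/2$.

It remains to make the range bounded. Let $\pi$ project onto the ball of radius $R$. Let $\psi(v)$ be the vector in the direction of $v$ with norm $\min\{\|v\|,(R-\|v\|)_+\}$. The map $\psi$ is nonexpansive, since its radial and tangential derivatives are at most $1$ in absolute value. Set
$$
\mathsf Dv=\tfrac12\big(\pi(v)+\mathsf C(\psi(v))\big).
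$$
Then $\|\mathsf Dv\|\le R$. The continuous map $2\mathsf D-\mathsf I$ equals $\mathsf C\circ\psi$ inside the ball of radius $R$ and $\mathsf C(0)-(\mathsf I-\pi)$ outside it. Both maps are nonexpansive, so cutting any segment at the sphere shows that $2\mathsf D-\mathsf I$ is nonexpansive. Assumptions 2 and 3 therefore hold. One call to $\mathsf D$ can be simulated by one product with $O$.

*Step 3: reduction to linear systems.* Define
$$
y_j=\sqrt\nu\,(\mathsf I-\rho\Pi O)^{-1}e_j .\tag{6}
$$
From $\|y_j\|^2=\nu+\rho^2\|\Pi Oy_j\|^2$ we get $\|y_j\|\le1$. Extend $\mathsf G_j$ by the identity on $w$. The residual operator for the $j$-th parameter value is
$$
\mathsf F_j=\tfrac12\big(\mathsf I-(2\mathsf G_j-\mathsf I)(2\mathsf D-\mathsf I)\big),
$$
and it is monotone. On the ball of radius $R/2$ we have $2\mathsf D-\mathsf I=\mathsf C$, so $\mathsf F_j$ is strongly monotone there with modulus $(1-\rho)/2\ge\nu/4$. It vanishes at $v_j=(t_j,Ry_j/8)$, and $\|v_j\|\le R/4$.

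Suppose that $\|v-v_j\|>R/32$, and let $e$ be the unit vector along $v-v_j$. Choose $v'\in[v_j,v]$ with $R/32<\|v'-v_j\|\le R/4$. Then
$$
\|\mathsf F_jv\|\ge\langle\mathsf F_jv,e\rangle\ge\langle\mathsf F_jv',e\rangle>\frac\nu4\cdot\frac R{32}=\varepsilon .
$$
Hence every point $(t,w)$ with $\|\mathsf F_j(t,w)\|\le\varepsilon$ satisfies $\|8w/R-y_j\|\le1/4$.

Draw $O$ from the Haar measure and fix the random seed of the algorithm. After the algorithm stops, multiply $O$ by the $w$-parts of its $N$ outputs. This makes $T\le NK/512+N$ products in all. By Lemma 7, with probability at least $0.9$, the number of solved parameter values is at most
$$
\nu T\le\frac N4+\frac{128N}{K}\le\frac N2 .
$$
Averaging over the seed yields one matrix $O$ for which the same probability bound holds. ∎

#### 2) Linear Systems with Many Right-Hand Sides

We use the following property of a Haar orthogonal matrix [18, Thm. 3.1]. Given adaptively chosen products with $O$ whose queries span $U$, the restriction of $O$ to $U^\perp$ is a uniformly random isometry onto $(OU)^\perp$. We write $\Pi_X$ for the orthogonal projection onto a subspace $X$.

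**Lemma 7.** *Let $0<\nu\le1/2$, let $O$ be Haar distributed, and let $y_j$ be given by (6). A deterministic algorithm makes $T\ge1$ adaptive products with $O$, and $U_T$ is the span of its queries. If $m$ exceeds a fixed polynomial in $N$, $T$ and $1/\nu$, then with probability at least $0.9$,*
$$
\#\{j:\operatorname{dist}(y_j,U_T)\le1/4\}\le\nu T .
$$

*Proof.* Let $Y$ be the matrix with columns $y_j$, and let $U_k$ be the span of the first $k$ queries. For $0\le k<T$, put
$$
V_k=E+U_{k+1}+OU_k,\qquad X_k=V_k\cap(OU_k)^\perp .
$$
The space $X_k$ is determined by the first $k$ answers and has dimension at most $N+T$. We first show that, with probability at least $0.9$,
$$
\|\Pi_{X_k}OY\|^2\le\nu/16\qquad\text{for all }k<T.\tag{7}
$$

Fix $k$, $j$ and an integer $q\ge1$. Consider the procedure that makes the first $k$ queries of the algorithm and then queries $(\Pi O)^le_j$ for $l=0,\dots,q-1$. Let $U'$ be the span of all its queries. Truncating the Neumann series of (6) leaves the remainder $(\rho\Pi O)^qy_j$, so $\operatorname{dist}(y_j,U')\le\rho^q$.

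Apply Gram–Schmidt to the additional queries. This gives at most $q$ unit vectors $u$ that extend an orthonormal basis of $U_k$ to one of $U'$. Given the earlier answers, each $Ou$ is uniform on the unit sphere of a subspace of dimension at least $m-T-q$. Thus
$$
\mathbb E\|\Pi_{X_k}Ou\|^2\le\frac{N+T}{m-T-q}.
$$
Since $\Pi_{X_k}O$ vanishes on $U_k$ and $\|y_j\|\le1$, we obtain
$$
\mathbb E\|\Pi_{X_k}Oy_j\|^2\le\frac{2q(N+T)}{m-T-q}+2\rho^{2q}.
$$
Choose $q=O(\nu^{-1}\log(NT/\nu))$, and then $m$ polynomially large, so that the right side is at most $\nu/(160NT)$. Summing over $j$ and $k$ and applying Markov's inequality proves (7).

Assume (7), and define the $N\times N$ matrices
$$
W_k=Y^{\mathsf T}\Pi_{U_k^\perp}Y+\tfrac1{16}\mathsf I .
$$
Let $y=Y\zeta$ with $\zeta\in\mathbb R^N$, so that $y=\rho\Pi Oy+\sqrt\nu\sum_j\zeta_je_j$. Taking squared norms gives
$$
\|y\|^2=\|\zeta\|^2-\rho^2\|\Pi_EOy\|^2/\nu .
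$$
Since $E\subseteq X_0$, (7) implies $W_0\succeq\mathsf I$.

Next, $y-\rho Oy\in E\subseteq V_k$, and $V_k$ is the orthogonal sum of $OU_k$ and $X_k$. Therefore
$$
\operatorname{dist}(y,U_{k+1})^2\ge\operatorname{dist}(y,V_k)^2=\rho^2\operatorname{dist}(Oy,V_k)^2=\rho^2\big(\operatorname{dist}(y,U_k)^2-\|\Pi_{X_k}Oy\|^2\big).
$$
With (7) and $\rho^2=1-\nu$, this gives $W_{k+1}\succeq\rho^2W_k$.

On the other hand, $W_k-W_{k+1}$ is positive semidefinite of rank at most one. Hence $W_k^{-1/2}W_{k+1}W_k^{-1/2}$ has at most one eigenvalue different from $1$, and that eigenvalue is at least $\rho^2$. So $\det W_{k+1}\ge\rho^2\det W_k$. The same argument applies to every principal submatrix, and all principal minors of $W_T$ are therefore at least $\rho^{2T}$.

Suppose that $s$ indices satisfy $\operatorname{dist}(y_j,U_T)\le1/4$. Their diagonal entries in $W_T$ are at most $1/8$, so Hadamard's inequality gives $\rho^{2T}\le8^{-s}$. Since $\ln(1/\rho^2)\le2\nu$ and $\ln8>2$, we conclude that $s\le\nu T$. ∎

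#### 3) Finding Only the Best Parameter

In case (a), draw $j^*$ uniformly and let $x^\dagger=\mathsf Dv_{j^*}$, whose $w$-part is $Ry_{j^*}/8$. Give the algorithm an oracle for the error score $\min\{\|x-x^\dagger\|,R/32\}$, and ask for an image with score below $R/32$. Suppose that it makes $Q$ calls in total to the denoiser and the score.

Run the algorithm with the constant answer $R/32$. Multiply $O$ also by the $w$-parts of every scored image and of the output. This run is independent of $j^*$, and it agrees with the true run up to the first successful image. By Lemma 7, the probability of success is at most $0.1+\nu(Q+1)/N$. Success with probability $1/2$ therefore requires $Q=\Omega(K\sqrt M)$.

### D. Analysis of the Incremental Sweep

*Proof of Theorem 4.* We have $\mathsf S^i_0=\mathsf I-\mathsf D$ for every $i$, so the initialization uses no data. By Lemma 1, it takes $\lceil4K\rceil$ denoiser calls. Put
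$$
z_i^k=\operatorname{prox}_{khg_i}(2\mathsf Dv^k-v^k),\qquad p_i^k=-g_i(z_i^k),\qquad\bar p^k=\frac1b\sum_ip_i^k,\qquad\bar r^k=\bar{\mathsf S}_{kh}v^k,
$$
and let $d^k=\hat r^k-\hat r^{k-1}$. Apply Proposition 1 to the block $g_{i_k}$. Since $v^k-v^{k-1}=-\hat r^{k-1}$, the computation in Lemma 2 gives
$$
\|\hat r^k\|^2+\|d^k\|^2\le\|\hat r^{k-1}\|^2+2h\big(p^k_{i_k}-p^{k-1}_{i_k}\big).
$$
Both $v^k$ and $v^{k-1}$ are fixed before $i_k$ is drawn. Taking expectations and summing, we get
$$
\mathbb E\|\hat r^k\|^2+\sum_{l\le k}\mathbb E\|d^l\|^2\le\frac{\varepsilon^2}{16}+2h\,\mathbb E(\bar p^k-\bar p^0).\tag{8}
$$

The conditional mean of $d^l$ is $\bar r^l-\bar r^{l-1}$, and $\hat r^0=\bar r^0$. So $\hat r^k-\bar r^k$ is a martingale, with second moment at most $\sum_{l\le k}\mathbb E\|d^l\|^2$. It follows that $\mathbb E\|\bar r^k\|^2$ is at most twice the left side of (8).

The points $z_i^k$ lie within $2\Gamma L$ of their mean $\mathsf Dv^k-\bar r^k$. Hence $\|z_i^k\|\le3R+\|\bar r^k\|$, while $\|z_i^0\|\le2R$. This gives $\bar p^k-\bar p^0\le L(5R+\|\bar r^k\|)$. Writing $\mathbb E\|\bar r^k\|^2=s^2\varepsilon^2$ with $s\ge0$, and using $T\ge40KM$, we obtain
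$$
s^2\le\tfrac18+\tfrac12+\tfrac{s}{10},
$$
so $s\le0.85$. By Lemma 3, applied to each block, rounding $\gamma$ adds at most $hL\le\varepsilon/40$ to the residual. ∎

The operator $\bar{\mathsf S}_\gamma$ can differ from $\mathsf S_\gamma$ by up to $2\gamma L$ [1]. To reduce this difference, run Algorithm 3 with each block replaced by an average $g_B$ of $q$ independently drawn blocks. Let $z=\operatorname{prox}_{\gamma g}(y)$, and write $y=z+\gamma\bar u$, where $\bar u$ is the mean of subgradients $u_i\in\partial g_i(z)$. With $u_B$ their sample mean, $z=\operatorname{prox}_{\gamma g_B}(z+\gamma u_B)$. Therefore
$$
\mathbb E\|\operatorname{prox}_{\gamma g_B}(y)-z\|\le\gamma\,\mathbb E\|u_B-\bar u\|\le\gamma L/\sqrt q .
$$
For $q\ge M^2$, Theorem 4 thus gives $\mathbb E\|\mathsf S_\gamma v(\gamma)\|^2\le4\varepsilon^2$ for the batch residual, still at a cost independent of $b$.

## References

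[1] Y. Sun, Z. Wu, X. Xu, B. Wohlberg, and U. S. Kamilov, "Scalable plug-and-play ADMM with convergence guarantees," arXiv:2006.03224, 2020.

[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *Proc. IEEE GlobalSIP*, 2013.

[3] G. T. Buzzard, S. H. Chan, S. Sreehari, and C. A. Bouman, "Plug-and-play unplugged: Optimization-free reconstruction using consensus equilibrium," *SIAM J. Imaging Sci.*, 2018.

[4] E. K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, "Plug-and-play methods provably converge with properly trained denoisers," *Proc. ICML*, 2019.

[5] X. Xu, J. Liu, Y. Sun, B. Wohlberg, and U. S. Kamilov, "Boosting the performance of plug-and-play priors via denoiser scaling," arXiv:2002.11546, 2020.

[6] K. Wei, A. Aviles-Rivero, J. Liang, Y. Fu, C.-B. Schönlieb, and H. Huang, "Tuning-free plug-and-play proximal algorithm for inverse imaging problems," *Proc. ICML*, 2020.

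[7] H. Duba-Sullivan, E. J. Reid, C. A. Bouman, and G. T. Buzzard, "AdaptivePnP: Fast auto-tuned plug-and-play for deconvolution," arXiv:2611.09845, 2026.

[8] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, 1967.

[9] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[10] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. ICML*, 2022.

[11] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *Proc. ICML*, 2012.

[12] J. Giesen, J. Müller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," *Proc. NeurIPS*, 2012.

[13] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, "Safe grid search with optimal complexity," *Proc. ICML*, 2019.

[14] H. Liu and P. Grigas, "New methods for parametric optimization via differential equations," arXiv:2306.08812, 2023.

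[15] Q. Dong, P. Grigas, and V. Gupta, "Beyond discretization: Learning the optimal solution path," arXiv:2410.14885, 2024.

[16] Y. Hu, E. C. Chi, and G. I. Allen, "ADMM algorithmic regularization paths for sparse statistical machine learning," arXiv:1504.06637, 2015.

[17] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv preprint, 2017.

[18] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[19] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[20] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. MAA, 1984.

[21] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *Proc. ICML*, 2017.

[22] A. Beznosikov and A. Gasnikov, "SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities," arXiv preprint, 2022.

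[23] R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," *Proc. Sympos. Pure Math.*, vol. 18, 1970.

[24] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[25] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple," *Proc. IEEE FOCS*, 2016.
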